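# THE EXACT ALGEBRAIC DEGREE OF THE PIECEWISE LINEAR EXCHANGE MODEL

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Abstract

Eaves [5] solved the linear exchange model by finitely many rational operations, and proposed extending the method to piecewise linear utilities and production. We determine exactly how far from rational this extension can be.

Let there be $n$ goods, $m$ traders with concave, nondecreasing, insatiable piecewise linear utilities, and linear activities that cannot be run without a net input. Then every irreducible model has an equilibrium of degree at most

$$\binom{m-1}{\min\{n-1,\ \lfloor (m-1)/2\rfloor\}}$$

over the field of its data, however many pieces and activities there are. We construct pure exchange models with rational data whose only equilibrium price has exactly this degree and the full symmetric Galois group. Thus, in irreducible models, two traders require only rational operations, three a square root, and four a cubic equation. Five traders with three goods cannot in general be solved by radicals.

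The exact degree is also found for models closer to that of [5]. With $n$ linear traders and $n$ goods, one additional piecewise linear trader can force degree $\binom{n}{\lfloor n/2\rfloor}$. Adding $N\le (n-1)/2$ activities instead can force degree $\binom{n-1}{N}$. Neither can force more in an irreducible model.

## 2. The Model

Trader $i\in\mu=\{1,\dots,m\}$ has an endowment $w_i\ge0$ of the $n$ goods, and $\sum w_i>0$. The endowments form the matrix $W$. The utility $u_i(x)$, defined for $x\ge0$, is the minimum of finitely many affine functions with nonnegative, nonzero gradients. It therefore increases strictly and without bound along $e=(1,\dots,1)$. A trader is *separable* if $u_i(x)=\sum_j u_{ij}(x_j)$. Linear traders are separable. The $j$th unit vector is written $e_j$.

Production is given by a matrix $A$ with $n$ rows, whose columns are activities. There may be no columns. We assume that $y\ge0$ and $Ay\ge0$ imply $y=0$. An allocation $(x,y)\ge0$ is *feasible* if

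$$\sum x_i\le\sum w_i+Ay .$$

An *equilibrium* is a feasible allocation together with a price $p\ge0$, $p\ne0$, such that

(a) $x_i$ maximizes $u_i$ over $\{x\ge0: px\le pw_i\}$, for every $i$;

(b) $pA\le0$.

Prices are scaled so that $pe=1$ unless we say otherwise. At an equilibrium $px_i=pw_i$ for every $i$. Summing over $i$ shows that the activities in use break even and that goods in surplus are free. In a *quasi-equilibrium* we require $px_i=pw_i$ for all $i$, but impose (a) only when $pw_i>0$.

A *reduction* is a feasible allocation $(x,y)$ and a partition of $\mu$ into nonempty sets $\alpha,\beta$, such that $\beta$ could not gain from a second copy of the endowments of $\alpha$. Precisely, there are no $x_i'\ge0$ and $y'\ge0$ with

$$\sum_{\beta}x_i'\le\sum_{\mu}w_i+\sum_{\alpha}w_i+Ay'$$

and $u_i(x_i')\ge u_i(x_i)$ for all $i\in\beta$, strictly for some $i$. A model without a reduction is *irreducible*. Every model with $W>0$ is irreducible. For linear pure exchange, a reduction exists exactly when some $\beta$ desires none of the goods owned by $\alpha$, which is the definition in [5].

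A model has *type* $(m,n,k,N)$, where $0\le k\le m$, if at most $k$ traders are not separable and there are at most $N$ activities. Put

$$h=\min\{m,\ n+k\},\qquad
d=\begin{cases}\min\{n-1,\ \lfloor (h-1)/2\rfloor\}&\text{if }k\ge1,\\ \min\{N,\ \lfloor (h-1)/2\rfloor\}&\text{if }k=0,\end{cases}
\qquad D=\binom{h-1}{d}.$$

We show that $D$ is the exact degree of the type. For unrestricted utilities, that is $k=m$, its first values are as follows.

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $n=2$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
| $n=3$ | 1 | 2 | 3 | 6 | 10 | 15 | 21 |
| $n\ge4$ | 1 | 2 | 3 | 6 | 10 | 20 | 35 |

## 3. Solution of the Model

Let $F$ be the subfield of $\mathbb R$ generated by the data.

**Theorem 1:** A model of type $(m,n,k,N)$ has a quasi-equilibrium $(p,x,y)$ whose coordinates lie in a real extension of $F$ of degree at most $D$. If $pw_i>0$ for all $i$, it is an equilibrium. Otherwise $(x,y)$ and $\alpha=\{i:pw_i=0\}$ give a reduction.

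The idea is that an equilibrium always solves the equations of a small economy in which goods are consumed in fixed proportions. For $r$-vectors $a_1,\dots,a_g$ and $v_1,\dots,v_g$, these equations are

$$
(*)\qquad \sum s_ia_i=\sum v_i,\qquad s_i(\pi a_i)=\pi v_i\quad(i=1,\dots,g).
$$

The unknowns are a $g$-vector $s$ and a nonzero $r$-vector $\pi$, the latter taken up to scale.

**Lemma 1:** If the $a_i$ span $r$-space, then $(*)$ has at most $\binom{g-1}{r-1}$ isolated solutions over any algebraically closed field.

**Proof:** The first equation confines $s$ to an affine space of dimension $g-r$. The remaining equations define a linear section of the Segre embedding of $\mathbb P^{r-1}\times\mathbb P^{g-r}$, which has degree $\binom{g-1}{r-1}$. By Bézout's inequality [7], the number of irreducible components of a linear section of a variety is at most the degree of the variety. ∎

The definitions of Section 2 make sense over any real closed field.

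**Lemma 2:** Let $R\supset F$ be real closed. Keep the utilities and activities of the model, and replace the entries of $W$ by positive elements of $R$ that are algebraically independent over $F$. Then every equilibrium price $p$ over $R$ satisfies $[F(W,p):F(W)]\le D$.

**Proof:** Let $(p,x,y)$ be an equilibrium. We first derive $(*)$.

Consider the polyhedron
$$H_i=\{(x,t):x\ge0,\ t\le u_i(x)\}.$$
By linear programming duality, the point $(x_i,u_i(x_i))$ maximizes $t-\kappa_i\,px$ over $H_i$ for some $\kappa_i\ge0$. Since $u_i$ is unbounded, $\kappa_i>0$.

The constraints of $H_i$ active at this point, taken as equations, define an affine space over $F$. Choose a point $(x_i^0,t_i^0)$ of this space with coordinates in $F$, and let $V_i$ be its space of directions. These are exactly the directions in which one can move both ways from $(x_i,u_i(x_i))$ without leaving $H_i$. Hence
$$\tau=\kappa_i\,p\xi\qquad\text{for all }(\xi,\tau)\in V_i .$$

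Let $Z$ be the span of

- the vectors $\xi$ such that $(\xi,0)\in V_i$ for some $i$,
- the vectors $e_j$ with $p_j=0$, and
- the activities in use.

Then $Z$ is defined over $F$, and $p$ vanishes on $Z$. Put $r=n-\dim Z\ge1$, and choose an $r\times n$ matrix $B$ over $F$ with kernel $Z$. We can write $p=\pi B$.

If $V_i$ contains a vector $(\xi_i,1)$, choose one over $F$ and put $a_i=B\xi_i$. This vector does not depend on the choice, and $\pi a_i=1/\kappa_i\ne0$. If $V_i$ contains no such vector, put $a_i=0$. In either case $B(x_i-x_i^0)=s_ia_i$ for some $s_i$. Finally put $v_i=B(w_i-x_i^0)$.

Since $\sum(x_i-w_i)\in Z$ and $px_i=pw_i$, system $(*)$ holds with $g=m$. The $a_i$ have coordinates in $F$. The $mr$ coordinates of the $v_i$ are algebraically independent over $F$, because $B$ has rank $r$. In particular the $a_i$ span $r$-space, since otherwise $\sum v_i$ would satisfy a nontrivial linear equation over $F$.

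Next we show that this solution is isolated. Scale $\pi$ so that one coordinate is $1$, and let $L=\{i:a_i=0\}$. Eliminating $s$ gives

$$\pi v_i=0\quad(i\in L),\qquad
\sum_{i\in L}v_i+\sum_{i\notin L}\Big(v_i-\frac{\pi v_i}{\pi a_i}\,a_i\Big)=0 .$$

Regard these as linear equations in $v=(v_1,\dots,v_m)$ over $F(\pi)$. The first $|L|$ are independent. On their solution space, the left side of the last equation maps onto the hyperplane $\pi^\perp$: take $v_1$ arbitrary in $\pi^\perp$ and the other $v_i$ zero. So the rank is $|L|+r-1$, and

$$mr\le\operatorname{trdeg}_F F(\pi,v)\le(r-1)+mr-(|L|+r-1)=mr-|L| .$$

Therefore $L$ is empty and $\pi$ is algebraic over $F(v)$.

If $a_i=\gamma a_{i'}$, we may merge traders $i$ and $i'$ into one, with vectors $a_{i'}$ and $v_i+v_{i'}$ and unknown $\gamma s_i+s_{i'}$. After all such mergers we have a system $(*)$ in which $g$ is the number of distinct lines spanned by the $a_i$. Its $v_i$ still have algebraically independent coordinates.

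The transcendence count above applies to every solution of the merged system, in any extension field, for which all $\pi a_i\ne0$. All such solutions are therefore algebraic over $F(v)$. They form an open subset of the solution set, so they are isolated. They include the conjugates of our solution over $F(v)$. As $F(v)\subset F(W)$, Lemma 1 gives

$$[F(W,p):F(W)]\le\binom{g-1}{r-1}. \tag{1}$$

It remains to bound $g$. For a separable trader, $V_i$ is spanned by the vectors $(e_j,\sigma_{ij})$, where $j$ runs over the goods for which $x_{ij}$ is positive and not a breakpoint of $u_{ij}$, and $\sigma_{ij}$ is the slope there. Since $a_i\ne0$, some $\sigma_{ij}$ is nonzero, and $a_i=Be_j/\sigma_{ij}$. So every separable trader lies on the line of a column of $B$. Hence $g\le\min\{m,n+k\}=h$. Since $r\le n$, the bound (1) is at most $D$ when $k\ge1$.

Suppose $k=0$. The description of $V_i$ shows that $Z$ is spanned by at most $N$ activities and a space $Z_0$, where $Z_0$ is spanned by vectors having at most two nonzero entries. Join two goods when one of these vectors involves both. The quotient of $n$-space by $Z_0$ is a direct sum over the connected components, and each summand has dimension at most one. The nonzero images of the $e_j$ therefore lie on $n-\dim Z_0\le r+N$ lines. Thus $g-r\le N$, and

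$$\binom{g-1}{r-1}=\binom{g-1}{g-r}\le\binom{h-1}{g-r}\le D. \qquad ∎$$

**Proof of Theorem 1:** Adjoin to $\mathbb R$ indeterminates $\varepsilon_{ij}$, one at a time, each positive and smaller than every positive element of the preceding field. Let $R$ be the real closure of the result. An element of $R$ is *finite* if its absolute value is bounded by a real number. It then differs infinitesimally from a unique real number, its *standard part*. Comparing leading terms shows that the finite elements of $F(\varepsilon)$ have standard parts in $F$.

Over $\mathbb R$, every model with $W>0$ has an equilibrium [1, Theorem I]. For fixed numbers of traders, goods, pieces and activities this is a first order statement, so by Tarski's principle it holds over $R$. Let $(p',x',y')$ be an equilibrium for the endowments $w_{ij}+\varepsilon_{ij}$. By Lemma 2, the field $K=F(\varepsilon,p')$ has degree at most $D$ over $F(\varepsilon)$.

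The assumption on $A$ and the theorem of the alternative give a real $q>0$ with $qA<0$. Multiplying the feasibility condition by $q$ shows that $x'$ and $y'$ are finite. Let $(p,x,y)$ be the standard part of $(p',x',y')$. Then $(x,y)$ is feasible, $p\ge0$, $pe=1$, $pA\le0$, and $px_i=pw_i$.

Suppose $pw_i>0$ and some affordable real bundle is better than $x_i$. After a slight shrinking it is still better, and it costs strictly less than $pw_i$. It is then affordable and better than $x_i'$ in the perturbed model, which is impossible. So $(p,x,y)$ is a quasi-equilibrium.

The standard parts of the finite elements of $K$ form a field containing $F(p)$. Any $D+1$ finite elements of $K$ satisfy a nontrivial linear relation over $F(\varepsilon)$. Dividing by a coefficient of largest absolute value and taking standard parts gives a nontrivial relation over $F$. Hence $[F(p):F]\le D$.

For fixed $p$, the optimal utilities of the traders with $pw_i>0$ are values of linear programs over $F(p)$. The quasi-equilibrium allocations therefore form a nonempty polyhedron over $F(p)$, and we may choose $(x,y)$ in that field.

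If $\alpha=\{i:pw_i=0\}$ is empty, we have an equilibrium. Otherwise let $\beta$ be its complement, which is nonempty because $\sum w_i>0$. For $i\in\beta$, a bundle better than $x_i$ costs more than $pw_i$. A bundle at least as good costs at least $pw_i$, since otherwise a small multiple of $e$ could be added to it. An improvement for $\beta$ would thus cost more than $\sum_\beta pw_i$. The resources allowed in the definition of a reduction are worth at most this amount, so we have a reduction. ∎

## 4. Models That Attain the Bound

**Theorem 2:** For every type with $D\ge2$ there is a model with rational data and $W>0$ whose equilibrium price $p$ is unique and generates a field of degree $D$ over $\mathbb Q$. The normal closure of this field has Galois group $S_D$. The model has $m-k$ linear traders and proportional endowments. If $k\ge1$, it has no production.

Let $2\le r\le h-1$, and let $a_1,\dots,a_h,v$ be rational $r$-vectors. For budgets $b=(b_1,\dots,b_{h-1})$, put $b_h=1-\sum_{i<h}b_i$ and consider

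$$
(**)\qquad \sum s_ia_i=v,\qquad s_i(\pi a_i)=b_i\quad(i=1,\dots,h).
$$

These equations imply $\pi v=1$. They are therefore the system $(*)$ with $v_i=b_iv$, restricted to the chart $\pi v=1$. A solution is *regular* if the Jacobian with respect to $(\pi,s)$ is nonsingular. Regular solutions are isolated.

Call $(a_1,\dots,a_h,v)$ *general* if the following two conditions hold.

(i) Any $r$ of these vectors are independent.

(ii) For each pair of distinct $j,j'<h$, the numbers
$$\rho_J=\frac{\det(a_J,a_h,a_j)\,\det(a_J,a_{j'},v)}{\det(a_J,a_h,v)\,\det(a_J,a_{j'},a_j)}$$
are distinct as $J$ runs over the $(r-2)$-subsets of $\{1,\dots,h-1\}\setminus\{j,j'\}$. Here $a_J$ is the list of the $a_i$ with $i\in J$.

Determinants on different sets of indeterminate columns are nonproportional irreducible polynomials, so the $\rho_J$ are distinct as rational functions. Hence both conditions hold outside the zero set of a nonzero polynomial.

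**Lemma 3:** Let $(a_1,\dots,a_h,v)$ be general, and put $C=\binom{h-1}{r-1}$. There is a set of rational $b$, dense in $\mathbb R^{h-1}$, for which every real regular solution of $(**)$ has $[\mathbb Q(\pi):\mathbb Q]=C$, and the normal closure of $\mathbb Q(\pi)$ has group $S_C$.

**Proof:** We label the solutions by giving all the money to one trader. We then obtain transpositions by sharing it among three.

At $b=0$ we have $b_h=1$. For each $(r-1)$-subset $I$ of $\{1,\dots,h-1\}$, define $\pi$ by $\pi v=1$ and $\pi a_i=0$ for $i\in I$. Define $s$ by expanding $v$ in the basis $\{a_i:i\in I\cup\{h\}\}$, with $s_i=0$ elsewhere. This solves $(**)$. By (i),

$$s_i\ne0\iff i\in I\cup\{h\},\qquad \pi a_i\ne0\iff i\notin I. \tag{2}$$

A vector $(\dot\pi,\dot s)$ in the kernel of the Jacobian satisfies

$$\sum\dot s_ia_i=0,\qquad \dot s_i(\pi a_i)+s_i(\dot\pi a_i)=0 . \tag{3}$$

By (2), $\dot s_i=0$ outside $I\cup\{h\}$. Independence then gives $\dot s=0$, and in turn $\dot\pi=0$. So we have $C$ distinct regular solutions.

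Now let $b$ be indeterminate. By the implicit function theorem, these solutions extend to regular solutions $(\pi^I,s^I)$ over the power series ring $\mathbb Q[[b]]$. By Lemma 1 there are no other regular solutions. They are algebraic over $\mathbb Q(b)$ and are permuted by its Galois group.

Choose a rational vector $c$ for which the series $\theta_I=\pi^Ic$ have distinct constant terms. Then
$$f(T)=\prod_I(T-\theta_I)$$
has coefficients in $\mathbb Q(b)$. Let $\Gamma$ be its Galois group, acting on the labels $I$. We show that $\Gamma=S_C$.

Fix distinct $j,j'<h$. Set $b_i=0$ for all other $i<h$, and denote this specialization by a bar. A rational function that is also a power series can be written with a denominator that does not vanish at the origin. Thus $\bar f$ has coefficients in $\mathbb Q(b_j,b_{j'})$.

The Galois group of $\bar f$, acting on the labels, is contained in $\Gamma$. To see this, take further indeterminates $X_I$ and form
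$$\prod_{\gamma\in\Gamma}\Big(T-\sum_IX_I\theta_{\gamma I}\Big).$$
Its coefficients lie in $\mathbb Q(b)\cap\mathbb Q[[b]]$, so its specialization is fixed by the group of $\bar f$. An element of that group must carry the factor with $\gamma=1$ to one of the factors. Since the $\bar\theta_I$ are distinct, the element belongs to $\Gamma$.

We next compute the roots of $\bar f$. For $i\notin\{j,j',h\}$ we have $\bar s^I_i(\bar\pi^Ia_i)=0$, and by (2) one of the two factors is a unit. Hence $\bar\pi^Ia_i=0$ if $i\in I$, and $\bar s^I_i=0$ if $i\notin I$. There are three cases.

If $I$ contains neither $j$ nor $j'$, these equations and $\bar\pi^Iv=1$ show that $\bar\pi^I$ is constant.

If $I$ contains both, then $\bar s^I$ is supported on $I\cup\{h\}$ and so is constant. The equations $\bar\pi^Ia_i=b_i/\bar s^I_i$ for $i\in I\cup\{h\}$ show that $\bar\pi^I$ is affine in $(b_j,b_{j'})$.

The remaining labels come in pairs $J\cup\{j\}$ and $J\cup\{j'\}$. For both members of a pair, $\bar\pi$ lies on the line
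$$\{\pi:\ \pi v=1,\ \pi a_i=0\text{ for }i\in J\}.$$
By (i), the functions $\pi a_j$, $\pi a_{j'}$, $\pi a_h$ are nonconstant on this line and have distinct zeros. The zero of $\pi a_i$ is the linear form $\det(a_J,a_i,\cdot)/\det(a_J,a_i,v)$. Write the line as $\pi_0+\tau\pi_1$, with the first two zeros at $\tau=0$ and $\tau=1$. The third is then at $\tau=\rho_J$, so $\rho_J\ne0,1$.

Apply $\pi_1$ to the equation $\sum\bar s_ia_i=v$ and multiply by $\tau(\tau-1)(\tau-\rho_J)$. Using $\bar s_i(\bar\pi a_i)=b_i$, we get

$$b_j(\tau-1)(\tau-\rho_J)+b_{j'}\,\tau(\tau-\rho_J)+(1-b_j-b_{j'})\,\tau(\tau-1)=0 .$$

The two members of the pair give the two roots of this quadratic. Its discriminant is

$$\Delta_J=\big(1+\rho_Jb_j+(\rho_J-1)b_{j'}\big)^2-4\rho_Jb_j .$$

Since $\rho_J\neq0,1$, an affine change of variables turns $\Delta_J$ into $X^2-Y$, so it is irreducible. At $b_{j'}=0$ it equals $(1-\rho_Jb_j)^2$, so by (ii) no two of the $\Delta_J$ are proportional. Consequently no nonempty product of distinct $\Delta_J$ is a square.

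The splitting field of $\bar f$ is generated by the $\sqrt{\Delta_J}$. It therefore has an automorphism that changes the sign of any chosen one and fixes the others. This automorphism exchanges the labels $J\cup\{j\}$ and $J\cup\{j'\}$ and fixes all the rest.

Since $j$, $j'$ and $J$ were arbitrary, $\Gamma$ contains the transposition of any two labels that differ by one exchange of elements. Such exchanges connect all the labels, so $\Gamma=S_C$.

Hilbert's irreducibility theorem [14, Chapter 3] implies that the rational points at which a separable polynomial over $\mathbb Q(b)$ is defined, separable and has the same Galois group are dense in $\mathbb R^{h-1}$. Take such a point $b$ for $f$, and a real regular solution $(\pi,s)$ there. This solution continues to all nearby budgets. At budgets with algebraically independent coordinates it is conjugate to one of the $(\pi^I,s^I)$, so $f(\pi c)=0$. By continuity $f(\pi c)=0$ at $b$ also.

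Thus $\mathbb Q(\pi c)$ has degree $C$ and group $S_C$. The conjugates of a regular solution are regular solutions, so Lemma 1 gives $[\mathbb Q(\pi):\mathbb Q]\le C$. Hence $\mathbb Q(\pi)=\mathbb Q(\pi c)$. ∎

**Proof of Theorem 2:** Put $r=d+1$ if $k\ge1$, and $r=h-d$ if $k=0$. Since $D\ge2$, we have $2\le r\le h-1$. Also $r\le n$ and $\binom{h-1}{r-1}=D$. Put $\ell=h-k$, so that $0\le\ell\le n$.

We may assume $m=h$. Indeed, if $m>h$ then $\ell=n\ge1$, and splitting a linear trader into equal copies does not change the equilibrium prices. If $k=0$ we may also assume $n=h$, since further goods that no trader wants and no activity uses have price zero in every equilibrium.

Choose the following rational data:

- a positive $r\times n$ matrix $B$ of rank $r$;
- bundles $\xi_i=e_i$ for $i\le\ell$, and $\xi_i>0$ for $\ell<i\le h$;
- positive numbers $s_1^0,\dots,s_h^0$.

Put $a_i=B\xi_i$ and $v=\sum s_i^0a_i$. As the data vary over the reals, $(a_1,\dots,a_h,v)$ covers a nonempty open set. We may therefore choose the rational data so that it is general.

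If $k\ge1$, there are no activities. If $k=0$, let the $d$ columns of $A$ be a rational basis of $\ker B$. Then $Ay\ge0$ implies $Ay=0$, because $B>0$ and $BAy=0$. So $y=0$, and $A$ is admissible. In both cases put
$$\omega=\sum s_i^0\xi_i-Ae,$$
where $Ae$ is the sum of the activities. Scaling $A$ down if necessary, we have $\omega>0$ and $B\omega=v$.

Trader $i\le\ell$ has the linear utility $u_i(x)=e_ix$. Trader $i>\ell$ has
$$u_i(x)=\min_t\ (Bx)_t/(a_i)_t .$$
For every trader and every $x\ge0$,

$$Bx\ge u_i(x)\,a_i . \tag{4}$$

Choose $\pi^0>0$ with $\pi^0v=1$. Then $(\pi^0,s^0)$ solves $(**)$ for the positive budgets $b_i^0=s_i^0\,\pi^0a_i$. This solution is regular, because (3) implies
$$\sum\frac{s_i^0}{\pi^0a_i}(\dot\pi a_i)^2=0,$$
which forces $\dot\pi=0$ and then $\dot s=0$. Choose $b$ as in Lemma 3 and close to $b^0$, and let $(\pi,s)>0$ be the nearby regular solution. The endowments are $w_i=b_i\omega$.

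We claim that $p=\pi B$ is an equilibrium price, here scaled so that $p\omega=1$. The vector $\zeta=\omega-\sum s_i\xi_i$ lies in $\ker B$ and is close to $-Ae$. If $k=0$, put $x_i=s_i\xi_i$ and write $\zeta=-Ay$, where $y$ is close to $e$ and hence positive. If $k\ge1$, then $\zeta$ is small, and we put $x_i=s_i\xi_i$ for $i<h$ and $x_h=s_h\xi_h+\zeta>0$. In both cases

$$\sum x_i=\omega+Ay,\qquad Bx_i=s_ia_i,\qquad u_i(x_i)=s_i,\qquad px_i=b_i=pw_i,\qquad pA=0 .$$

By (4), $px\ge u_i(x)\,b_i/s_i$ for all $x\ge0$. So each $x_i$ is optimal, and the claim follows.

For uniqueness, let $(p',x',y')$ be any equilibrium, with $p'\omega=1$. Put $t_i=u_i(x_i')$, which is positive since $w_i>0$. The utilities are homogeneous, so optimality gives $p'x\ge u_i(x)\,b_i/t_i$ for all $x\ge0$. Evaluating each allocation at the other price gives

$$1\ge1+p'Ay=\sum p'x_i\ge\sum b_i\frac{s_i}{t_i},\qquad
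1\ge\sum px_i'\ge\sum b_i\frac{t_i}{s_i}.$$

Add these inequalities. Since $\sum b_i=1$ and $s_i/t_i+t_i/s_i\ge2$, we get $t=s$ and equality throughout. In particular $p'x_i=b_i$ and $p'Ay=0$.

It follows that $p'$ vanishes on $\ker B$. For $k=0$, this is because $y>0$ and $p'A\le0$. For $k\ge1$, the positive bundle $x_h$ is a cheapest bundle of its utility at $p'$, and it can be moved both ways along $\ker B$ without changing that utility. Hence $p'=\pi'B$ for some $\pi'$. The equations $s_i\,\pi'a_i=b_i$ then give $\pi'=\pi$.

Finally, $\mathbb Q(p)=\mathbb Q(\pi)$ because $B$ has rank $r$. Rescaling to $pe=1$ does not change this field, because $\omega$ is rational. Lemma 3 gives the degree and the group. ∎

A *finite algorithm of degree $t$* starts from the data and rational constants, performs field operations and comparisons, and always stops. It may also take a real root of any nonzero polynomial of degree at most $t$ whose coefficients it has computed. The algorithm of [5] has degree one.

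**Theorem 3:** Fix a type $(m,n,k,N)$.

(a) There is a finite algorithm of degree $D$ that finds an equilibrium or a reduction for every model of this type.

(b) There is one of degree one if and only if $D=1$.

(c) If $D\ge5$, there is none of degree $D-1$, even if it may also extract radicals of every order.

(d) All irreducible models of the type have equilibria expressible by radicals over $F$, complex radicals allowed, if and only if $D\le4$.

**Proof:** The field $F$ can be enumerated by rational expressions in the data. So we can enumerate the real roots $\theta$ of polynomials over $F$ of degree at most $D$, together with the vectors $(p,x,y)$ over $F(\theta)$. Linear programming decides whether such a vector is a quasi-equilibrium. By Theorem 1 the search stops, and the last paragraph of its proof applies to the vector found. This proves (a). Part (b) follows from (a) and Theorem 2.

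For (c), run the algorithm on the model of Theorem 2. This model is irreducible, so the output must include its price $p$. Let $E$ be the normal closure of $\mathbb Q(p)$. Start with $K=\mathbb Q$. Whenever a root is taken, replace $K$ by the splitting field $K'$ of the polynomial used. Then $\operatorname{Gal}(K'/K)$ is solvable or has order at most $(D-1)!$.

Suppose $\operatorname{Gal}(EK/K)$ contains the alternating group. Its normal subgroup $\operatorname{Gal}(EK'/K')$ either contains the alternating group or is trivial. In the second case $\operatorname{Gal}(K'/K)$ has a nonsolvable quotient of order at least $D!/2>(D-1)!$, which is impossible. So the alternating group survives every step, and $K$ never contains $\mathbb Q(p)$. This proves (c).

The same argument excludes expressions by radicals when $D\ge5$. When $D\le4$, Theorem 1 and the formulas for equations of degree at most four provide them. This proves (d). ∎

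## 5. An Example

Take six traders and six goods. Trader $j$ has linear utility for good $j$ alone, and each trader owns one sixth of

$$\omega=(1,4,5,6,7,8).$$

Add the single activity $(1,-1,-1,-1,-1,-1)$, which makes a unit of the first good from a unit of each of the others. The type is $(6,6,0,1)$, and $D=5$.

If the activity runs at level $y=6-t$, the supplies are

$$(7-t,\ t-2,\ t-1,\ t,\ t+1,\ t+2).$$

Equilibrium prices are positive and incomes are equal, so the prices are proportional to the reciprocals of these supplies. At $y=0$ the activity would be profitable, since $1>\frac14+\frac15+\frac16+\frac17+\frac18$. It must therefore be used and break even:

$$\frac1{7-t}=\frac1{t-2}+\frac1{t-1}+\frac1t+\frac1{t+1}+\frac1{t+2}.$$

This equation has a single solution in $(2,7)$, namely $t\approx5.892$. It is a root of

$$f(t)=6t^5-35t^4-20t^3+105t^2+8t-28 .$$

| Prime | Behavior of $f$ modulo the prime |
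|---|---|
| 5 | $(t-2)\big((t-2)^4-2\big)$, with the quartic irreducible |
| 13 | $(t+3)(t+5)(6t^3+8t^2+8t+12)$, with the cubic irreducible |
| 17 | no root |

The first and third rows show that $f$ is irreducible over $\mathbb Q$. The first two show that its Galois group contains a 4-cycle and a 3-cycle, so the group is $S_5$. Since $p_4/p_5=1+1/t$, the equilibrium price cannot be expressed by radicals. By Theorem 3, this cannot happen in an irreducible model with linear traders and one activity if there are fewer than six traders or fewer than six goods.

## 6. Acknowledgment

Our question comes from Section 5 of Eaves [5], which reports that the algorithm there grew out of asking whether rational data admit a rational equilibrium, and out of Gale's affirmative answer. Rationality for separable piecewise linear utilities was shown by Devanur and Kannan [4] and by Vazirani and Yannakakis [16]. The case $k=N=0$ of Theorem 1 is thus essentially known. Complementary pivot algorithms for this and other rational classes are given in [8], [9] and [11].

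Mas-Colell's Leontief example, included in the journal version of [5], shows that rationality can fail. Garg and Vazirani [11] give another example, with three linear traders, three goods and one activity. Both examples are quadratic, and Theorem 1 shows that no irreducible model with three traders can force more. Garg, Mehta, Vazirani and Yazdanbod [10] encode bounded systems of polynomial equations in Leontief markets. Their work implies that the degree is unbounded as the numbers of traders and goods grow. We know of no earlier determination of the degree for given numbers of traders and goods.

The bilinear form of piecewise linear equilibrium problems is due to Wilson [17]. System $(**)$ describes weighted analytic centers, which Ye [18] relates to Leontief markets. Its number of solutions, $\binom{h-1}{r-1}$, is known from Varchenko [15]; see also Catanese, Hoşten, Khetan and Sturmfels [3, Theorem 13]. We add three things: the proof that this count bounds every model of Section 2, the computation of the Galois group, and the matching models for each type.

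The notion of irreducibility follows McKenzie [12], and quasi-equilibria go back to Debreu. The uniqueness argument in Theorem 2 is a form of the aggregation argument of Eisenberg [6]. Bajaj [2] used Galois groups to rule out exact algorithms in geometric optimization. McKelvey and McLennan [13] used a multihomogeneous root count to obtain a sharp bound on the number of regular totally mixed Nash equilibria.

## 7. Comments

Within the types considered here, a method that uses only rational operations, such as Lemke's, can handle a whole type only in four cases: one good; at most two traders; separable traders without production; or separable traders with two goods. Any other extension of [5] by such a method must restrict the utilities or activities further, as is done in [9] and [11].

Our results concern the operations that a finite algorithm needs, and the search in Theorem 3(a) makes no claim to efficiency. The proof of Theorem 2 gives no bound on the size of the rational data. For a reducible model, Theorem 1 may produce a reduction even when an equilibrium exists, and we have not bounded the degree of such an equilibrium.

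## 8. References

[1] Arrow, K. J. and G. Debreu, "Existence of an Equilibrium for a Competitive Economy," *Econometrica*, Vol. 22, 1954.

[2] Bajaj, C., "The Algebraic Degree of Geometric Optimization Problems," *Discrete and Computational Geometry*, Vol. 3, 1988.

[3] Catanese, F., S. Hoşten, A. Khetan and B. Sturmfels, "The Maximum Likelihood Degree," *American Journal of Mathematics*, Vol. 128, 2006.

[4] Devanur, N. R. and R. Kannan, "Market Equilibria in Polynomial Time for Fixed Number of Goods or Agents," *Proceedings of FOCS*, 2008.

[5] Eaves, B. C., "A Finite Algorithm for the Linear Exchange Model," Cowles Foundation Discussion Paper No. 389, 1975; *Journal of Mathematical Economics*, Vol. 3, 1976.

[6] Eisenberg, E., "Aggregation of Utility Functions," *Management Science*, Vol. 7, 1961.

[7] Fulton, W., *Intersection Theory*, second edition, Springer, 1998, Section 12.3.

[8] Garg, J., R. Mehta, M. Sohoni and V. V. Vazirani, "A Complementary Pivot Algorithm for Market Equilibrium under Separable, Piecewise-Linear Concave Utilities," *SIAM Journal on Computing*, Vol. 44, 2015.

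[9] Garg, J., R. Mehta and V. V. Vazirani, "Dichotomies in Equilibrium Computation, and Complementary Pivot Algorithms for a New Class of Non-Separable Utility Functions," *Proceedings of STOC*, 2014.

[10] Garg, J., R. Mehta, V. V. Vazirani and S. Yazdanbod, "Leontief Exchange Markets Can Solve Multivariate Polynomial Equations, Yielding FIXP and ETR Hardness," arXiv:1411.5060.

[11] Garg, J. and V. V. Vazirani, "On Computability of Equilibria in Markets with Production," *Proceedings of SODA*, 2014; arXiv:1308.5272.

[12] McKenzie, L. W., "On the Existence of General Equilibrium for a Competitive Market," *Econometrica*, Vol. 27, 1959.

[13] McKelvey, R. D. and A. McLennan, "The Maximal Number of Regular Totally Mixed Nash Equilibria," *Journal of Economic Theory*, Vol. 72, 1997.

[14] Serre, J.-P., *Topics in Galois Theory*, Jones and Bartlett, 1992.

[15] Varchenko, A., "Critical Points of the Product of Powers of Linear Functions and Families of Bases of Singular Vectors," *Compositio Mathematica*, Vol. 97, 1995.

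[16] Vazirani, V. V. and M. Yannakakis, "Market Equilibrium under Separable, Piecewise-Linear, Concave Utilities," *Journal of the ACM*, Vol. 58, 2011.

[17] Wilson, R., "The Bilinear Complementarity Problem and Competitive Equilibria of Piecewise Linear Economic Models," *Econometrica*, Vol. 46, 1978.

[18] Ye, Y., "Exchange Market Equilibria with Leontief's Utility: Freedom of Pricing Leads to Rationality," *Theoretical Computer Science*, Vol. 378, 2007.
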